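# Multi-Hop Relaying with Deadline Constraint: Minimum Energy over All Codes under Geometric Path Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—A message must cross a chain of half-duplex relays before a deadline, over time-varying Gaussian links with phase fading. Each relay first listens and then transmits, in a fixed order. The usual design lets every node accumulate mutual information, decode and forward, and then optimizes the powers. We prove that no other code needs less sum energy, provided that the SNRs between neighbors lie in a bounded range and the overheard links decay geometrically, fast enough for this range and for the rate. The condition is explicit and does not involve the number of relays. The result holds with *full channel state information* (CSI) and, under a stricter rate condition, with *causal CSI*. The same method gives the sum-power capacity, in closed form, of a full-duplex feed-forward Gaussian line with exponential path loss and any number of equal hops of at least 10 dB each. Geometric decay cannot be replaced by a power law: for steep power laws and low rates, accumulation is strictly suboptimal on all sufficiently long lines.**

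## I. Introduction

Ho, Tan and Sun [1] minimized the sum energy of a slotted relay network with a deadline, in which the relay decodes before it forwards and the receivers use *mutual-information accumulation* (MIA). Their solution is a generalized water-filling. It is optimal within that protocol, which leaves open how much energy is really needed. Relays could instead amplify, quantize or partially decode. Downstream nodes have independent noises, so they could also gain by pooling what they overhear. The cut-set bound grants this pooling for free.

We determine the minimum energy over *all* codes for a class of chains of arbitrary length. The reason for the result is a trade-off between consecutive nodes. A relay can help the downstream nodes by forwarding information about its own noise. We show that each such nat gains only a fraction of a nat at that relay, while it costs a full nat at the next node. The results are as follows.

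(i) Let the relays switch from listening to transmitting in a fixed order, with at least $L$ slots per phase, and let the message have $nB$ nats, where $n\to\infty$ is the slot length. Suppose that neighbor SNRs vary by at most a factor $c$, and that each further node hears a transmitter at most $\beta$ times as well as the previous node. With full CSI and $\beta ce^{B/L}\le 1/6$, MIA with generalized water-filling attains the minimum energy (Theorem 1).

(ii) For a line with one slot per hop and path-loss exponent $\ell$, MIA is strictly suboptimal once the line is long enough, if $(\zeta(\ell)-1)e^B<1/5$ (Theorem 2). Here $\zeta$ is the Riemann zeta function.

(iii) For full-duplex feed-forward lines with exponential path loss, we obtain the capacity at every sum power under an explicit condition on the hops, met by equal hops of at least 10 dB (Theorem 3). The capacity lies strictly below the cut-set bound.

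(iv) In the setting of (i) with causal CSI and $\beta ce^{B}\le1/6$, MIA attains the minimum expected energy, whatever the law of the SNRs (Theorem 4).

*Literature Survey:* Resource allocation for MIA was studied in [1]–[4], with the coding scheme taken as given. Multi-hop decode-and-forward was developed in [5]. It achieves capacity for physically degraded networks [6], [7], and under phase fading when the relays are close to the source [8]. In these cases it meets the cut-set bound. Its sum-power rate on a line was optimized in [7], [9]. More generally, there are bounds on the energy per bit with one relay [10], and capacity approximations with a gap that grows with the network [11].

For one Gaussian relay, converses stronger than the cut-set bound were obtained in [12]–[14]. These are the closest results to ours. In particular, for one relay with an orthogonal link, the exchange rate $\alpha/(1-\alpha)$ in our Lemma 2 can be read from the slope of [14, Prop. 2]. The use of Talagrand's inequality in network converses comes from [15], [16]. To our knowledge, the capacity of a Gaussian chain with several relays had not been determined in any case where it lies below the cut-set bound.

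## II. System Model

Node $0$ is the source, nodes $1,\dots,N-1$ are relays and node $N\ge2$ is the destination. The message $W$ is uniform on $\lceil e^{nB}\rceil$ values, with $B>0$. It must be delivered in $K$ slots of $n$ channel uses each. We write $\mathsf C(x)=\log(1+x)$, with natural logarithms.

### A. Relaying Protocol

The slots are divided into consecutive non-empty phases $\mathcal K_0,\dots,\mathcal K_{N-1}$, each with at least $L$ slots. In Phase $m$, nodes $0,\dots,m$ may transmit and the other nodes listen. We call node $m$ the *lead* node of this phase. In slot $k\in\mathcal K_m$, node $j>m$ receives

$$\mathbf y_k^j=\sum_{i\le m}\sqrt{\gamma_k^{ij}}\,\boldsymbol\Theta_k^{ij}\mathbf x_k^i+\mathbf v_k^j. \tag{1}$$

The noises $\mathbf v_k^j\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$ are independent. The diagonal matrices $\boldsymbol\Theta_k^{ij}$ have independent entries, uniform on the unit circle and known only to the receiver. For $N=2$ this is the model of [1].

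We say that the SNRs have *geometric path loss* if, for all $k$ and $i<j$,

$$1\le\gamma_k^{i,i+1}\le c,\qquad \gamma_k^{i,j+1}\le\beta\,\gamma_k^{ij}. \tag{2}$$

The lower bound $1$ only fixes the unit of energy. Within (2), the SNRs may vary arbitrarily over slots and links. We put $\alpha=\beta/(1-\beta)$, so that $\sum_{l>j}\gamma_k^{il}\le\alpha\gamma_k^{ij}$.

### B. Coding Schemes

In a general *code*, the source sends any function of $W$. Each relay sends any function of the signals and channel phases that it has observed. All nodes may use the CSI and private randomness, and no relay is required to decode. The energy of the code is $\sum_{k,i}p_k^i$, where $p_k^i=\mathbb E\|\mathbf x_k^i\|^2/n$. Let $J^{\rm code}$ be the infimum of the limiting energy over all sequences of codes whose error probability $P_e$ vanishes as $n\to\infty$.

In the *MIA scheme*, only the lead node transmits, with power $p_k$ and an independent Gaussian codebook in each slot. Node $j$ accumulates the mutual information

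$$F_j(\mathbf p)=\sum_{m<j}\ \sum_{k\in\mathcal K_m}\mathsf C(\gamma_k^{mj}p_k).$$

All nodes decode reliably if $F_j(\mathbf p)>B$ for every $j$ [1], [3].

## III. Optimal Solution with Full CSI

Here all SNRs are known in advance. Section III-A solves the MIA problem, and Section III-B shows that its solution is optimal among all codes. Sections III-C and III-D treat static lines. Proofs that do not follow their statements are in the Appendix.

### A. Optimization Problem

For thresholds $\mathbf B=(B_1,\dots,B_N)$, Problem P1 is

$$J(\mathbf B)\triangleq\min_{\mathbf p\ge\mathbf 0}\ \sum_kp_k\quad\text{s.t.}\quad F_j(\mathbf p)\ge B_j,\quad 1\le j\le N.$$

Let $J^{\rm MIA}=J(B,\dots,B)$. Then $J^{\rm code}\le J^{\rm MIA}$.

Problem P1 is convex and satisfies Slater's condition. Hence there are multipliers $\lambda_j\ge0$, equal to zero for slack constraints, such that the optimal powers satisfy

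$$\sum_{j>m}\frac{\lambda_j\gamma_k^{mj}}{1+\gamma_k^{mj}p_k^\star}\le1,\qquad k\in\mathcal K_m, \tag{3}$$

with equality if $p_k^\star>0$. This extends the generalized water-filling rule [1, eq. (16)] to many receivers. By strong duality,

$$J(\mathbf B)\le\sum_kp_k+\sum_j\lambda_j\big(B_j-F_j(\mathbf p)\big)\quad\text{for all }\mathbf p\ge\mathbf 0. \tag{4}$$

The multipliers can be bounded independently of $N$.

*Lemma 1:* Suppose that $1\le\gamma_k^{m,m+1}\le c$, and that $\gamma_k^{m,m+t}\le w_t\gamma_k^{m,m+1}$ for $t\ge2$. Let $w=\sum_{t\ge2}w_t$. If all $B_j\in[\bar B/2,\bar B]$ and $wce^{\bar B/L}\le1/5$, then

$$\frac{4}{5c}\le\lambda_j\le e^{\bar B/L}\quad\text{for all }j.$$

Moreover, under $\mathbf p^\star$, Phase $j-1$ contributes at least $\bar B/4$ to $F_j$.

### B. Fading Channel

The converse rests on two lemmas. The first compares a receiver $Y$ with a weaker receiver $Y'$, when both are given side information $T$ that may depend on the noise of $Y$.

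*Lemma 2:* Let $W,T,S,S'$ be functions of a random element $\Omega$, where $S$ and $S'$ are complex vectors. Let $Z$ and $Z'$ be standard complex Gaussian vectors, with $Z'$ independent of $\Omega$. Put $Y=S+Z$ and $Y'=S'+Z'$. For every matrix $A$ whose operator norm satisfies $\|A\|^2\le\alpha<1$,

$$I(W;Y',T)\le I(W;Y,T)+\frac{\Big(\sqrt{\alpha I(Z;\Omega)}+\sqrt{\mathbb E\|S'-AS\|^2}\Big)^2}{1-\alpha}.$$

*Remark 1:* The signal $S$ need not be a function of $W$. This matters beyond the first relay, where $S$ contains noise forwarded by earlier relays.

Now take any code. Let $\mathbf p$ collect the powers of the lead nodes, and let $E'$ be the total energy sent by non-lead nodes. The code need not satisfy the MIA constraints. We define its total *deficit* and *surplus* as

$$d=\sum_{j=1}^N\big(B-F_j(\mathbf p)\big)^+,\qquad s=\sum_{j=1}^N\big(F_j(\mathbf p)-B\big)^+.$$

The second lemma says that any deficit must be paid for by a larger surplus or by extra energy.

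*Lemma 3:* Assume (2) with $\beta\le1/6$, and let $\epsilon_n=BP_e+(\log2)/n$. Every code satisfies

$$d\le3\alpha s+4\alpha cE'+N\epsilon_n. \tag{5}$$

*Theorem 1:* Assume (2) and $\beta ce^{B/L}\le1/6$. Then, for every number of relays,

$$J^{\rm code}=J^{\rm MIA}.$$

Thus MIA with the water-filling rule (3) attains the minimum energy over all codes for the given phases.

*Proof:* Since $\beta\le1/6$, we have $\alpha\le6\beta/5$, and so $\alpha ce^{B/L}\le1/5$. Lemma 1 therefore applies with $w_t=\beta^{t-1}$, $w=\alpha$ and $\bar B=B$. For any code, (4) and (5) give

$$\begin{aligned}
J^{\rm MIA}&\le\sum_kp_k+e^{B/L}d-\frac{4s}{5c}\\
&\le\sum_kp_k+\Big(\frac3{5c}-\frac4{5c}\Big)s+\frac45E'+Ne^{B/L}\epsilon_n .
\end{aligned}$$

The right side is at most the energy of the code plus $Ne^{B/L}\epsilon_n$. Letting $n\to\infty$ gives $J^{\rm MIA}\le J^{\rm code}$. ∎

*Remark 2 (Example):* Let each further node hear 17 dB less, let the neighbor SNRs vary by up to 3 dB, and let $B/L$ be at most two bits. Then Theorem 1 applies to chains of every length.

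### C. Static Channel with Power-Law Path Loss

Distant links are very weak, so one might expect any fast decay to suffice in Theorem 1. This is false.

*Theorem 2:* Let each phase have one slot, and let $\gamma^{ij}=(j-i)^{-\ell}$ with $\ell>1$. If $(\zeta(\ell)-1)e^B<1/5$, then $J^{\rm code}<J^{\rm MIA}$ for all sufficiently large $N$.

*Remark 3:* The condition holds, for example, for $\ell=4$ and $B$ equal to one bit. Under a power law, many distant nodes hear the source almost equally well. If the last two nodes pool their observations, they relieve a constant fraction of all relays, while only one hop pays for the pooling.

### D. Static Channel with Full-Duplex Relays

Next we remove the half-duplex constraint and the phase fading, so that all nodes can transmit at once and beamform. Consider the feed-forward line

$$Y_{j,t}=\sum_{i<j}\sqrt{g_{ij}}\,X_{i,t}+Z_{j,t},\qquad g_{ij}=\beta_{i+1}\beta_{i+2}\cdots\beta_j, \tag{6}$$

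with independent $\mathcal{CN}(0,1)$ noises. This is exponential path loss, with gain $\beta_j$ on hop $j$. The relay symbol $X_{j,t}$ may be any function of $Y_{j,1},\dots,Y_{j,t-1}$. The average sum power is at most $P$. Define

$$G_j=\sum_{i<j}g_{ij},\qquad \mu_j=\frac1{G_j(1+G_j)}\ \ (j<N),\qquad\mu_N=\frac1{G_N},\qquad\mu=\sum_{j=1}^N\mu_j.$$

*Theorem 3:* Suppose that $0<\beta_j\le1/10$ for all $j$, and that $7\beta_{j+1}^2\le\beta_j$ for $j<N$. Then, for all $N\ge2$ and $P>0$, the capacity of (6) is

$$\log\Big(1+\frac P\mu\Big).$$

It is achieved by decode-and-forward, and it is strictly smaller than the cut-set bound.

*Remark 4:* For equal hops, the second condition follows from the first. Under the conditions of Theorem 3, the least energy that delivers $nB$ nats in $K$ slots is $\mu K(e^{B/K}-1)$, and the minimum energy per nat is $\mu$. Achievability is due to [5], [7], [9]. Our contribution is the converse, which [7] proved for physically degraded noises.

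## IV. Optimal Solution with Causal CSI

Now let the SNR sequence be random, with any known law, and independent of the message, noises and channel phases. All nodes learn the SNRs of slot $k$ at the start of that slot. The phase boundaries may be fixed or adapted to the SNRs. We only require that all phases are non-empty, and that the SNRs up to slot $k$ determine whether slot $k$ ends its phase. Energy and error probability are averaged over the SNRs.

A *causal MIA policy* chooses $p_k$ from the SNRs up to slot $k$, such that $F_j(\mathbf p)\ge B$ for all $j$ almost surely. Policies of this kind were studied for one relay in [1], [2].

*Theorem 4:* Suppose that (2) holds almost surely and that $\beta ce^B\le1/6$. For every number of relays and every such rule for the phase boundaries, the infimum of the expected energy over codes with vanishing error probability equals its infimum over causal MIA policies.

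*Proof:* A causal MIA policy with slightly increased powers is implemented by Gaussian codebooks. Its error probability vanishes for almost every SNR sequence, and hence also on average.

For the converse, we turn any code into a causal MIA policy. Let $\mathbf p$ and $E'$ be the energies of the code conditioned on the SNR sequence. Then $p_k$ depends only on the SNRs up to slot $k$.

We define $\widehat{\mathbf p}$ slot by slot. For $k\in\mathcal K_m$, let $q_k\ge0$ be the least power that brings the information accumulated by node $m+1$ under $\widehat{\mathbf p}$ to at least $B$. Set $\widehat p_k=q_k$ in the last slot of the phase, and $\widehat p_k=\min\{p_k,q_k\}$ otherwise. This is a causal MIA policy.

Under $\widehat{\mathbf p}$, Phase $m$ gives node $m+1$ at most $B$ nats. Hence

$$\sum_{k\in\mathcal K_m}\gamma_k^{m,m+1}\widehat p_k\le e^B-1\le Be^B.$$

By (2), node $j$ collects at most $\alpha Be^B<B$ before Phase $j-1$. It follows that $F_j(\widehat{\mathbf p})=B$ exactly.

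Let $r_k=(p_k-\widehat p_k)^+$. The energy removed is $r=\sum_kr_k$, and the energy added is $a=\sum_k(\widehat p_k-p_k)^+$. Since $\mathsf C$ is increasing and 1-Lipschitz,

$$F_j(\mathbf p)-B\le\sum_{m<j}\sum_{k\in\mathcal K_m}\gamma_k^{mj}r_k .$$

Summing the positive parts gives $s\le(1+\alpha)cr$.

Energy is added only in the last slot of a phase, and only if none was removed in that phase. In Phase $m$, the information added for node $m+1$ is therefore at most

$$\big(B-F_{m+1}(\mathbf p)\big)^++\sum_{i<m}\sum_{k\in\mathcal K_i}\gamma_k^{i,m+1}r_k .$$

The last slot carries at most $B$ nats and has SNR at least $1$, so each added nat costs at most $e^B$. Summing over $m$ gives $a\le e^B(d+\alpha cr)$.

We now apply Lemma 3 to the given SNR sequence. Since $\alpha ce^B\le1/5$,

$$a\le\alpha ce^B\big[(4+3\alpha)r+4E'\big]+Ne^B\epsilon_n\le r+E'+Ne^B\epsilon_n .$$

Thus $\sum_k\widehat p_k\le\sum_kp_k+E'+Ne^B\epsilon_n$. Here $\epsilon_n$ is formed with the conditional error probability, so its mean tends to zero. Taking expectations completes the proof. ∎

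*Remark 5:* The comparison holds separately for each SNR sequence, and the conversion does not use the law of the SNRs.

## V. Conclusion

Under geometric path loss and the stated rate conditions, the power allocation problem for MIA gives the true minimum energy of a relay chain of any length, with full or causal CSI. The same argument gives the capacity of a class of full-duplex lines.

We have not optimized the constants, and several cases remain open. Rayleigh fading violates (2). The half-duplex results assume that the relays switch once each, in their natural order. Theorem 3 assumes that no node hears the nodes downstream of it.

## Appendix

### A. Proof of Lemma 1

For $k\in\mathcal K_m$, write $\gamma_k=\gamma_k^{m,m+1}$. By (3), $1+\gamma_kp_k^\star\ge\lambda_{m+1}\gamma_k\ge\lambda_{m+1}$. If $\lambda_{m+1}>e^{\bar B/L}$, then $F_{m+1}(\mathbf p^\star)>\bar B$. That constraint would be slack and its multiplier zero, a contradiction. This proves the upper bound.

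The terms with $j>m+1$ in (3) therefore sum to at most $wce^{\bar B/L}\le1/5$. If $p_k^\star>0$, it follows that

$$\frac{\lambda_{m+1}\gamma_k}{1+\gamma_kp_k^\star}\ge\frac45. \tag{7}$$

In that case constraint $m+1$ is tight, and $1+\gamma_kp_k^\star\le\frac54ce^{\bar B/L}$. Using $x\le(1+x)\mathsf C(x)$, we obtain

$$\sum_{k\in\mathcal K_m}\gamma_kp_k^\star\le\tfrac54ce^{\bar B/L}\bar B .$$

This bound is trivial if the phase uses no power.

Hence the phases before Phase $j-1$ contribute at most $\frac54wce^{\bar B/L}\bar B\le\bar B/4$ to $F_j$. Since $B_j\ge\bar B/2$, Phase $j-1$ contributes at least $\bar B/4$. Some slot in that phase has positive power, and (7) gives $\lambda_j\ge4/(5c)$. ∎

### B. Proof of Lemma 2

From here on we use two standard facts, together with their conditional versions.

- **(G1)** If $V'\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is independent of $V$, then $I(V;V+V')\le\mathbb E\|V\|^2$.
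- **(G2)** For parallel Gaussian channels with a fixed input law, multiplying each SNR by at most $t\ge1$ multiplies the mutual information by at most $t$. This follows from data processing and the concavity of mutual information in the SNR [17].

We may assume that the right side of the lemma is finite. Talagrand's inequality [18], in complex normalization, states that any law $\nu$ on $\mathbb C^m$ can be coupled with $\mathcal{CN}(\mathbf 0,\mathbf I)$ at mean squared distance at most $D(\nu\|\mathcal{CN}(\mathbf 0,\mathbf I))$.

Apply it to the law of $Z$ given $\Omega$, choosing the couplings measurably [19, Cor. 5.22]. This yields a standard Gaussian vector $G$, *independent of $\Omega$*, with

$$\mathbb E\|Z-G\|^2\le I(Z;\Omega).$$

Let $G'$ be standard Gaussian and independent of $(\Omega,Z,G)$. Put $M=(\mathbf I-AA^*)^{1/2}$, and replace $Z'$ by $AG+MG'$. The new vector is again standard Gaussian and independent of $\Omega$. So neither side of the lemma changes.

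After this replacement,

$$M^{-1}(Y'-AY)=V+G',\qquad V=M^{-1}\big(S'-AS+A(G-Z)\big).$$

Hence

$$\begin{aligned}
I(W;Y',T)-I(W;Y,T)&\le I(W;Y'\mid Y,T)=I(W;V+G'\mid Y,T)\\
&\le I(\Omega,Z,G;V+G')\le\mathbb E\|V\|^2,
\end{aligned}$$

where the last step is (G1). Since $\|M^{-1}\|^2\le1/(1-\alpha)$, Minkowski's inequality finishes the proof. ∎

### C. Proof of Lemma 3

All information quantities are conditioned on all channel phases. Let $X_i$ be everything that node $i$ sends, and $Y_j$ everything that node $j$ receives. By the protocol, $X_{<j}=(X_0,\dots,X_{j-1})$ and $W$ are jointly independent of the noise at node $j$.

The inputs of a slot are independent of the channel phases of that slot. So the energies of signals arriving over different links add.

*Step 1: What node $j$ learns.* Define

$$\delta_j=\frac1nI(X_{<j};Y_j\mid W),\qquad u_j=\sum_{m<j}\sum_{k\in\mathcal K_m}\sum_{i<m}\gamma_k^{ij}p_k^i .$$

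Thus $\delta_j$ measures the forwarded noise that reaches node $j$, and $u_j$ is the energy that it receives from non-lead nodes. The Gaussian maximum-entropy bound and $\mathsf C(x+y)\le\mathsf C(x)+y$ give

$$I(W;Y_j)=I(X_{<j};Y_j)-n\delta_j\le n\big(F_j(\mathbf p)+u_j-\delta_j\big). \tag{8}$$

*Step 2: What the downstream nodes learn.* Fix $1\le j<N$. From the outputs of nodes $j+1,\dots,N$, subtract the signals sent by these same nodes. Call the result $Y'$ in the phases before Phase $j$, and $T$ in the remaining phases.

From $(Y',T)$, the channel phases and the private randomness of the downstream nodes, one can compute $Y_{j+1},X_{j+1},Y_{j+2},\dots,Y_N$ in turn. By Fano's inequality,

$$n(B-\epsilon_n)\le I(W;Y_N)\le I(W;Y',T). \tag{9}$$

Write $Y_j=S+Z$ and $Y'=S'+Z'$, where $Z$ and $Z'$ are the noises. Let $\Omega=(W,X_{<j},T)$. Then $S$ and $S'$ are functions of $\Omega$. Also, $Z'$ is independent of $\Omega$, because $T$ contains no signal from a node beyond $j$.

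Let $A$ map the symbol of node $j$ in a channel use of slot $k\in\mathcal K_m$ to the symbols of the nodes $l>j$ in the same channel use. Its coefficients are

$$\sqrt{\gamma_k^{ml}/\gamma_k^{mj}}\ \theta^{ml}/\theta^{mj},$$

where the $\theta$ are the phase factors of that channel use. If $\gamma_k^{mj}=0$, take the coefficients to be zero.

By (2), $\|A\|^2\le\alpha$. The lead signals cancel in $S'-AS$, and the remaining terms are uncorrelated. Hence

$$\mathbb E\|S'-AS\|^2\le n\sum_{m<j}\sum_{k\in\mathcal K_m}\sum_{i<m}p_k^i\Big(\sum_{l>j}\gamma_k^{il}+\alpha\gamma_k^{ij}\Big)\le2\alpha nu_j .$$

Apply Lemma 2 for each value of the channel phases, use $(x+y)^2\le2x^2+2y^2$, and average. This gives

$$I(W;Y',T)\le I(W;Y_j)+I(W;T\mid Y_j)+\frac{2\alpha}{1-\alpha}\big(I(Z;\Omega)+2nu_j\big). \tag{10}$$

*Step 3: The two correction terms.* For $k\in\mathcal K_m$, let $\Gamma_k^i=\sum_{l>m}\gamma_k^{il}$. Put

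$$b_j=\sum_{m\ge j}\sum_{k\in\mathcal K_m}\sum_{i<j}\Gamma_k^ip_k^i,\qquad b_j'=\sum_{m>j}\sum_{k\in\mathcal K_m}\Gamma_k^jp_k^j .$$

Since $X_j$ is a randomized function of $Y_j$, (G1) gives

$$I(W;T\mid Y_j)\le I(W;T\mid Y_j,X_j)\le nb_j .$$

Since $Z$ is independent of $(W,X_{<j})$ and affects $T$ only through $X_j$,

$$I(Z;\Omega)\le I(X_j;T\mid W,X_{<j}).$$

Split $T$ into its part in Phase $j$ and its later part. Their noises are independent, so the last expression is at most the sum of the two separate mutual informations. By (G1), the later part contributes at most $nb_j'$.

In Phase $j$, we remove the known signals of $X_{<j}$ and combine the downstream outputs by a matched filter. This leaves one observation of $\mathbf x_k^j$ with SNR $\Gamma_k^j\le(1+\alpha)\gamma_k^{j,j+1}$. By (G2), this part contributes at most

$$(1+\alpha)I(X_j;Y_{j+1}\mid W,X_{<j})\le(1+\alpha)n\delta_{j+1}.$$

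For $\alpha\le1/5$, we have $2\alpha/(1-\alpha)\le1/2$ and $2\alpha(1+\alpha)/(1-\alpha)\le3\alpha$. Combining these bounds with (8)–(10),

$$B-F_j(\mathbf p)\le3\alpha\,\delta_{j+1}-\delta_j+\xi_j,\qquad \xi_j=2u_j+b_j+b_j'+\epsilon_n . \tag{11}$$

By (8) and Fano's inequality, (11) also holds for $j=N$, with $\delta_{N+1}=b_N=b_N'=0$.

*Step 4: Summation.* Let $\delta=\sum_j\delta_j$, $\xi=\sum_j\xi_j$ and $\kappa=3\alpha<1$. Summing the positive parts of (11), and then (11) itself, gives

$$d\le\kappa\delta+\xi,\qquad d-s\le-(1-\kappa)\delta+\xi .$$

Adding these with weights $1-\kappa$ and $\kappa$ gives $d\le\kappa s+\xi$.

It remains to bound $\xi$. Consider a non-lead power $p_k^i$ with $k\in\mathcal K_m$, and let $t=m-i\ge1$. Its coefficient is $2\Gamma_k^i$ in $\sum_j2u_j$, and at most $(t+1)\Gamma_k^i$ in $\sum_j(b_j+b_j')$. By (2), $\Gamma_k^i\le\alpha c\beta^{t-1}$. Since $(t+3)\beta^{t-1}\le4$, we get $\xi\le4\alpha cE'+N\epsilon_n$. ∎

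### D. Proof of Theorem 2

Let $U$ be uniform on $\{\pm1\}$. Let $\varphi(x)$ be the mutual information between $U$ and a Gaussian observation of $U$ at SNR $x$. Let $\psi(x)$ be the mutual information when the hard decision from a second, independent such observation is also available.

Both functions are bounded, continuous and increasing, and $\psi(1)>\varphi(1)$. So we can fix $\tau\in(0,1)$ and $\eta>0$ such that

$$R\triangleq\varphi(\tau^{-\ell})+2\eta<\psi(1).$$

Let $p=e^B-1$ and $b=\lceil N^\ell/p\rceil$. Define the thresholds

$$B_j'=\begin{cases}B,&j<\tau N,\\ B-\eta/b,&\tau N\le j<N,\\ B+(\log2)/b,&j=N.\end{cases}$$

*These thresholds need less energy.* Choose $\bar B\in(B,2B)$ with $(\zeta(\ell)-1)e^{\bar B}\le1/5$. For large $N$, Lemma 1 applies to $\mathbf B'$ with $c=L=1$ and $w_t=t^{-\ell}$. Inserting the optimal MIA powers into (4) for $\mathbf B'$ gives

$$J(\mathbf B')\le J^{\rm MIA}-\frac1b\Big[\tfrac45\eta\big((1-\tau)N-1\big)-e^{\bar B}\log2\Big].$$

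This is smaller than $J^{\rm MIA}$ for large $N$.

*A code with these thresholds.* Use the optimal powers for $\mathbf B'$. By Lemma 1, the first constraint is tight, so the source has power $p$. Also, the last slot supports at least $\bar B/4$ nats per channel use.

Split $W$ into $W_1$ of rate $R/b$ and $W_2$ of rate $B-R/b$. Divide the slot of the source into blocks of length $b$. The random codebooks are independent and are used as follows.

- The message $W_1$ selects one uniform sign $U$ per block.
- The message $W_2$ selects one vector $\mathbf g\sim\mathcal{CN}(\mathbf 0,p\mathbf I_b)$ per block. The source sends $U\mathbf g$.
- Each relay $j<N-1$ decodes $W_2$ and sends a Gaussian codeword indexed by it.
- Relay $N-1$ decodes $W_2$, forms a hard decision $\widehat U$ in each block, and sends a Gaussian codeword indexed by $W_2$ and these decisions.

Let $\mathbf y^j$ be one block of the source slot at node $j$, with the channel phases removed. As $N\to\infty$, we have $N^{-\ell}\|\mathbf g\|^2\to1$ in probability. Hence, for large $N$,

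$$I(U;\mathbf y^j\mid\mathbf g)<R-\eta\ \ (j\ge\tau N),\qquad I(U;\mathbf y^N,\widehat U\mid\mathbf g)>R. \tag{12}$$

Fix such an $N$, large enough that also $(\log 2)/b<\bar B/4$. Increase all powers by a factor arbitrarily close to one, so that $F_j>B_j'$ for all $j$ and (12) still holds. We check the decoders as $n\to\infty$.

A relay $j<\tau N$ searches over all pairs $(w_1,w_2)$ by joint typicality and outputs $w_2$. If $w_2$ is wrong, the candidate codewords are i.i.d. Gaussian and independent of the output. So $F_j>B$ suffices.

A relay $j\ge\tau N$ treats the signs as noise. Since

$$I(\mathbf g;\mathbf y^j)=I(U\mathbf g;\mathbf y^j)-I(U;\mathbf y^j\mid\mathbf g),$$

it can decode $W_2$ at any rate below $F_j-(R-\eta)/b$. This bound exceeds $B-R/b$.

The destination searches over $(w_1,w_2)$ and all decision sequences. It finds $W_2$ because $F_N>B+(\log2)/b$. It then finds the decisions from the last slot, because $(\log2)/b<\bar B/4$. Finally, it decodes $W_1$ by (12). Thus $J^{\rm code}\le J(\mathbf B')<J^{\rm MIA}$. ∎

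### E. Proof of Theorem 3

*An energy identity.* Let $S_j=\sum_{i<j}\sqrt{g_{ij}}X_i$ and $D_j=S_j-G_jX_j$, with $X_N=0$. We have $S_{j+1}=\sqrt{\beta_{j+1}}(S_j+X_j)$ and $G_{j+1}=\beta_{j+1}(1+G_j)$. Expanding the squares gives, for $j<N$,

$$\frac{|S_j|^2}{G_j}+|X_j|^2=\frac{|S_{j+1}|^2}{G_{j+1}}+\mu_j|D_j|^2 .$$

Since $|X_0|^2=|S_1|^2/G_1$, summation yields

$$\sum_{i<N}|X_i|^2=\sum_{j=1}^N\mu_j|D_j|^2. \tag{13}$$

*Achievability.* For jointly Gaussian inputs, decode-and-forward achieves the rate $\min_jI(X_{<j};Y_j\mid X_{\ge j})$ [5]. Let $\sigma=P/\mu$. Take independent circular Gaussian variables $V_l$, with variance $\sigma$ for $l=1$ and $(1-\beta_l)\sigma$ for $2\le l\le N$. Set

$$X_i=\sum_{l>i}\sqrt{g_{il}}\,V_l/G_l .$$

Then $D_j=\sum_{l\le j}\sqrt{g_{lj}}V_l$, where $g_{jj}=1$. This is independent of $X_{\ge j}$, and by induction it has variance $\sigma$. Every term in the minimum therefore equals $\mathsf C(\sigma)$. By (13), the sum power is $P$.

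*Converse.* Consider a code of length $n$ and rate $R$ with vanishing error probability. Let $\sigma_j=\mathbb E\|D_j\|^2/n$, and define $\delta_j$ as in Appendix C. By (13), $\sum_j\mu_j\sigma_j\le P$.

The symbol $X_{j,t}$ is a function of the past of $Y_j$, and $Y_{j,t}-G_jX_{j,t}=D_{j,t}+Z_{j,t}$. Hence $h(Y_j)\le\sum_th(D_{j,t}+Z_{j,t})$. As $Z_{j,t}$ is independent of $D_{j,t}$,

$$I(W;Y_j)\le n\big(\mathsf C(\sigma_j)-\delta_j\big). \tag{14}$$

Fix $j<N$, and let $H_j=\sum_{l>j}g_{jl}$. As in Step 2 of Appendix C, subtract the downstream signals from the downstream outputs. A matched filter reduces the result to $\sqrt{H_j}(S_j+X_j)$ plus standard noise.

Put $\rho=(1+H_j)/2$. This reduced output can be generated as $\sqrt\rho\,Y'+\sqrt{1-\rho}\,T$, where

$$Y'=\sqrt{H_j/\rho}\ S_j+Z',\qquad T=\sqrt{H_j/(1-\rho)}\ X_j+Z'',$$

and $Z',Z''$ are new independent standard noises. Thus $I(W;Y_N)\le I(W;Y',T)$.

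Apply Lemma 2 with $Y=Y_j$, $\Omega=(W,X_{<j},T)$ and $A=\sqrt{H_j/\rho}\,\mathbf I$. Here $S'=AS$ and $I(W;Y_j,T)=I(W;Y_j)$. Since $H_j\ge\beta_{j+1}$, (G2) gives

$$I(Z_j;\Omega)\le I(X_j;T\mid W,X_{<j})\le\frac{H_j}{(1-\rho)\beta_{j+1}}\,n\delta_{j+1}.$$

Together with (14) and Fano's inequality, this gives

$$R-o(1)\le\mathsf C(\sigma_j)-\delta_j+\kappa_j\delta_{j+1},\qquad\kappa_j=\frac{4H_j^2}{(1-H_j)^2\beta_{j+1}}. \tag{15}$$

For $j=N$, (15) holds without its last term, by (14).

Since every $\beta_j\le1/10$, we have $G_j,H_j\le1/9$ and $H_j\le\frac{10}9\beta_{j+1}$. So $\kappa_j\le\frac{25}4\beta_{j+1}$. Also,

$$\frac{\mu_j}{\mu_{j+1}}\le\frac{\beta_{j+1}(1+G_{j+1})}{G_j}\le\frac{10\,\beta_{j+1}}{9\,\beta_j}.$$

Therefore $\mu_j\kappa_j/\mu_{j+1}\le7\beta_{j+1}^2/\beta_j\le1$.

Now average (15) with weights $\mu_j/\mu$. Every $\delta_j$ receives a non-positive coefficient. By concavity, $R\le\mathsf C(P/\mu)+o(1)$.

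*The cut-set bound.* Take the Gaussian inputs above. The cut that isolates the destination has value $\mathsf C(\sigma)$. For any other cut, let $j<N$ be the first node on the destination side. The value of that cut is at least

$$I(X_{<j};Y_j,Y_N\mid X_{\ge j})=\mathsf C\big((1+g_{jN})\sigma\big)>\mathsf C(\sigma).$$

Scale down $V_1,\dots,V_{N-1}$ slightly, and give the saved power to $V_N$. By (13), the variance of $D_N$ increases. All cuts then exceed $\mathsf C(\sigma)$. ∎
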